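# In High Dimension, Volume-based Data Valuation with Diminishing Returns Barely Beats a Constant under Noisy Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume of a data matrix values a dataset without a validation set. It is monotone and has diminishing returns (its logarithm is submodular), but replication inflates it. We ask how well any valuation with these two properties can both track volume and resist noisy replication. We measure *distortion* against volume on datasets with $d$ features, at most $d+1$ rows, and singular values in $[\omega,1]$. We measure *inflation* under arbitrarily many copies whose noise is at most a fixed fraction of the dataset's spread in each direction. A constant valuation has distortion times inflation equal to $\omega^{-d}$. We prove that, for fixed $d$ and $\omega\to0$, this product is at least $\omega^{-d+O(\log^2 d)}$ for every monotone log-submodular valuation. Hence ignoring the data is asymptotically optimal in the exponent as $d$ grows. No symmetry, continuity, or computational assumption is needed. We also locate the onset of the obstruction: the optimal product is bounded for $d=1$, is $\Theta(\log(1/\omega))$ for $d=2$, and is polynomial in $1/\omega$ for every $d\ge3$.

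## 1 Introduction

A data marketplace needs a rule for deciding what a dataset is worth. Many rules score a trained model on a validation set [11], which may be unavailable or disputed. Xu, Wu, Foo, and Low [16] proposed to use the *volume* $\mathrm{Vol}(\mathbf X)=\sqrt{\det(\mathbf X^\top\mathbf X)}$ instead. Volume is monotone and log-submodular [16, Propositions 4 and 9]. The second property says that a data point adds relatively less to a larger collection, and it underlies the guarantee for greedy data acquisition.

Volume also grows without bound when rows are copied. The work of [16] addresses this with a *robust volume* (RV), which merges rows that lie in a common cube of width $\omega$. Its guarantee concerns direct copying. Robustness to noisy copies is observed empirically when the noise is small relative to $\omega$, and optimizing the trade-off between representing diversity and resisting replication is left open.

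One might hope to replace the cubes by a better construction that keeps the structure of volume. Two simple valuations encourage this hope. Deleting duplicates before computing volume keeps diminishing returns and defeats exact copies. The largest $d\times d$ subdeterminant gives up diminishing returns and defeats noisy copies. We show that in three or more dimensions no valuation combines these advantages. In high dimension, none does much better than assigning the same value to every dataset.

Our contributions concern monotone log-submodular valuations at a fixed relative noise level, as the resolution $\omega$ tends to zero:

- Proving that distortion times inflation is at least polynomial in $1/\omega$ for every $d\ge3$, with an exponent within $O(\log^2d)$ of the exponent $d$ of a constant valuation (Sec. 3);
- Deriving this from a geometric statement: every monotone submodular approximation to the log-volume of a symmetric convex hull, on a fine grid, has errors spanning all but an $O(\log^2 d/d)$ fraction of the range of the log-volume (Sec. 3.1);
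- Constructing a valuation for $d=2$ with bounded distortion and inflation $O(\log(1/\omega))$, and proving that this product is optimal up to a constant factor (Sec. 4).

## 2 Problem Setting and Notations

A *dataset* is a finite multiset of row vectors spanning $\mathbb R^d$, which we identify with its data matrix $\mathbf X$. We write $\mathbf X+\mathbf Y$ for the result of appending the rows of $\mathbf Y$. A *valuation* $\nu$ maps datasets to positive numbers. Logarithms are natural unless marked otherwise, and $\Lambda:=\log(1/\omega)$.

The dimension $d$ and a noise level $\varepsilon\in(0,1]$ are fixed, and $\omega$ is sufficiently small. Implicit constants may depend on $d$ and $\varepsilon$, but never on $\omega$ or $\nu$. The constant in $O(\log^2d)$ is absolute.

**Definition 1 (Admissible Valuation).** *A valuation $\nu$ is admissible if, for all datasets $\mathbf X\subseteq\mathbf X'$ and every row $\mathbf x$,*
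$$1\le\frac{\nu(\mathbf X'+\mathbf x)}{\nu(\mathbf X')}\le\frac{\nu(\mathbf X+\mathbf x)}{\nu(\mathbf X)}.$$

Volume is admissible. So is every positive monotone submodular function, and so is the exponential of every monotone submodular function.

**Definition 2 (Sources and Noisy Replication).** *A source is a dataset with at most $d+1$ rows whose singular values lie in $[\omega,1]$. A noisy replication $\mathbf X_{\rm rep}$ of a source $\mathbf X$ appends finitely many rows of the form $\mathbf x+\mathbf z\mathbf X$, where $\mathbf x$ is a row of $\mathbf X$ and $\|\mathbf z\|_2\le\varepsilon$.*

Like the cube width in [16], $\omega$ is the finest scale that the valuation must represent. The noise satisfies $|\mathbf z\mathbf X\mathbf u|\le\varepsilon\|\mathbf X\mathbf u\|_2$ for every direction $\mathbf u$. Thus it is small relative to the data even in directions where the data barely vary.

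**Definition 3 (Distortion, Inflation, and Price).** *With $\mathbf X,\mathbf X'$ ranging over sources, define*
$$D_\nu:=\sup_{\mathbf X,\mathbf X'}\frac{\nu(\mathbf X)/\nu(\mathbf X')}{\mathrm{Vol}(\mathbf X)/\mathrm{Vol}(\mathbf X')},\qquad \Gamma_\nu:=\sup_{\mathbf X,\mathbf X_{\rm rep}}\frac{\nu(\mathbf X_{\rm rep})}{\nu(\mathbf X)},\qquad P_d(\omega):=\inf_{\nu\text{ admissible}}D_\nu\Gamma_\nu .$$

Here $D_\nu$ is the worst case over sources of the distortion in [16, Proposition 5], and $1/\Gamma_\nu$ is a noisy version of the robustness in [16, Definition 2]. The valuation may depend on $\omega$ and $\varepsilon$. Allowing sources with more rows can only increase $D_\nu$ and $\Gamma_\nu$, so our lower bounds would still apply.

A constant valuation has $D_\nu=\omega^{-d}$ and $\Gamma_\nu=1$. For a second baseline, let $\Delta(\mathbf X)$ be the largest absolute determinant of $d$ rows of $\mathbf X$. For a source $\mathbf X$, the Cauchy–Binet formula and multilinearity give
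$$\frac{\mathrm{Vol}(\mathbf X)}{\sqrt{d+1}}\le\Delta(\mathbf X)\le\mathrm{Vol}(\mathbf X),\qquad \Delta(\mathbf X_{\rm rep})\le(1+\varepsilon\sqrt{d+1})^d\,\Delta(\mathbf X).\tag{1}$$
So the price would be bounded if we asked only for monotonicity. For $d=1$, $\Delta(\mathbf X)=\max_{x\in\mathbf X}|x|$ is admissible, and therefore $P_1(\omega)=\Theta(1)$.

## 3 Diminishing Returns Entail a Polynomial Price for $d\ge3$

Our main result compares every admissible valuation with the constant one.

**Proposition 1 (Distortion vs. Inflation for $d\ge3$).** *Let*
$$h_d:=\lceil32\log(4d^3)\rceil\,(1+\lfloor101\log d\rfloor)=O(\log^2d),\qquad \kappa_d:=\max\{1/1000,\ d-h_d-4\}.$$
*For every $d\ge3$ and $\varepsilon\in(0,1]$ there is $c>0$ such that, for all sufficiently small $\omega$,*
$$c\,\omega^{-\kappa_d}\le P_d(\omega)\le\omega^{-d}.$$

In particular, admissible valuations whose inflation stays bounded as $\omega\to0$ must have distortion $\Omega(\omega^{-\kappa_d})$. The noise level affects the constant $c$ but not the exponent.

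### 3.1 From Valuations to Convex Hulls

Let $Q:=[-4,4]^d$. For nonempty $S\subseteq Q$, define
$$K(S):=\mathrm{conv}\big(S\cup(-S)\cup[-\omega,\omega]^d\big),\qquad V(S):=\log|K(S)|,$$
where $|\cdot|$ denotes Lebesgue measure. The values of $V$ span an interval of length $d\Lambda+O(1)$. For a set function $F$, write $F(T\mid S):=F(S\cup T)-F(S)$.

**Definition 4 ($E$-Approximation).** *A function $F$ on the nonempty subsets of $Q$ is an $E$-approximation if*

1. *$F(S)$ depends only on which of finitely many fixed closed cubes $S$ meets;*
2. *$0\le F(T\mid S')\le F(T\mid S)$ for all $\emptyset\ne S\subseteq S'\subseteq Q$ and $T\subseteq Q$;*
3. *$0\le F(S)-V(S)\le E$ for all nonempty $S\subseteq Q$.*

**Lemma 1 (Valuation vs. Convex Hull).** *Every admissible $\nu$ with $D_\nu\Gamma_\nu<\infty$ yields an $E$-approximation with $E=\log(D_\nu\Gamma_\nu)+O(1)$.*

The proof (Appendix A.1) rounds $S$ to a grid. The rounded set contains a source and is contained in a noisy replication of another source of comparable volume. Proposition 1 follows from Lemma 1 and the next result, which is proved in Appendix A.2.

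**Proposition 2 (Log-Volume Is Far from Submodular).** *For $d\ge3$, every $E$-approximation has $E\ge\kappa_d\Lambda-O(1)$.*

### 3.2 Growing a Thin Dataset Cheaply

Consider a thin slab over a randomly tilted flat. If we thicken the slab by a constant factor everywhere, then $F$ increases by a bounded amount on average over scales. If we thicken it only near one corner, its convex hull still gains the full height.

The key step (Lemma 3 in Appendix A.2) shows that $F$ rewards a random corner much less than the whole slab. We cover the raised corner by a second, slightly tilted slab. By diminishing returns, the gain from adding this slab is at most the loss from deleting its protruding part. The random tilt almost hides which corner was chosen. For a random corner in $k$ coordinates, any given point protrudes with probability $e^{-\Omega(k)}$, so the expected loss is small.

We then repeat the step inside the raised corner. The result is a narrow spike that enlarges the convex hull but earns almost no value. A flat of dimension $O(\log^2d)$ supports such spikes in all the remaining directions.

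## 4 Robustifying Volume in the Plane

The construction above needs a constant feature, a feature along the flat, and a feature across it. With only two features, a much better valuation exists.

View the direction of a nonzero row as a point of the circle $\mathbb R/\pi\mathbb Z$. Draw $\zeta$ uniformly from this circle. For every $j\ge0$, partition the circle into $2^j$ equal half-open arcs starting at $\zeta$. Let $\tau_\zeta(\mathbf x,\mathbf y)$ be the infimum of the lengths of those arcs that contain the directions of both $\mathbf x$ and $\mathbf y$.

**Definition 5 (Dyadic Volume (DV)).** *For $d=2$, with $\mathbf x,\mathbf y$ ranging over the nonzero rows of $\mathbf X$,*
$$\log\mathrm{DV}(\mathbf X):=\mathbb E_\zeta\log\max_{\mathbf x,\mathbf y}\ \|\mathbf x\|\,\|\mathbf y\|\,\tau_\zeta(\mathbf x,\mathbf y).$$

If $\tau_\zeta$ were the sine of the angle between the rows, this would define $\Delta$. Replacing the sine by a random ultrametric restores diminishing returns. The definition involves neither $\omega$ nor $\varepsilon$.

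**Proposition 3 (Guarantees of DV).** *DV is admissible, $D_{\rm DV}\le200$, and $\Gamma_{\rm DV}=O(\log(1/\omega))$.*

The logarithm counts the angular scales that a thin dataset can occupy. The next result shows that it cannot be removed.

**Proposition 4 (Optimality of DV).** *For $d=2$, every $E$-approximation has $E\ge\log\Lambda-O(1)$. Consequently, $P_2(\omega)=\Theta(\log(1/\omega))$.*

Both proofs are in Appendix A.3.

## 5 Discussion

**The attack.** Lemma 1 uses $O(\omega^{-d})$ noisy copies of a single row, the zero row, which represents the average data point when features are standardized. The noise has Euclidean norm at most $\varepsilon$, so the lower bounds also hold for absolute noise of that size. They do not address noise below the resolution $\omega$, or a provider limited to few copies.

**Consequences for RV.** RV is not admissible: for $d\ge2$, it vanishes on a dataset contained in one cube. Our results therefore do not contradict its guarantees. They show that for $d\ge3$, any monotone refinement whose distortion and inflation remain bounded as $\omega\to0$ must give up diminishing returns.

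**Constants.** We have not optimized $h_d$. With our constants, $d-h_d-4$ is positive only once $d$ is in the millions, so near-optimality of the constant valuation is an asymptotic statement. The polynomial lower bound holds from $d=3$.

## 6 Related Work

The closest work is [16], from which we take volume, distortion, and inflation. Other valuations without validation use information gain [14] or submodular matrix spectral functions [3]. Our lower bounds apply to the exponential of any such function that is monotone and submodular. The works of [1, 5, 12] study replication when payments are divided among providers. We study the underlying set function.

Log-submodularity of volume under Minkowski addition holds for zonoids in dimensions two and three [10] and fails from dimension four [15]. Those results test an exact inequality for one function, whereas we rule out all nearby functions. The work of [6] is closest in technique. It bounds the distance to submodularity of functions defined on disjoint blocks, including the logarithm of the largest block occupancy, by averaging over the elements of each block. In fixed dimension we do not have arbitrarily many independent blocks, and we average over shears and scales instead. We know of no earlier lower bound of the kind in Propositions 2 and 4.

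Several of our tools are standard. Lemma 2 is a version of the sampling lemmas for submodular functions [4, 9]. DV combines randomly shifted dyadic partitions [2] with the exchange property of valuated matroids [8], which in rank two is a four-point condition on trees [7]. The final summation in the proof of Proposition 4 is a discrete form of the test function method [13].

## 7 Conclusion and Future Work

For monotone log-submodular valuations under relative noise, the price of tracking volume while resisting replication is bounded for one feature, logarithmic for two, and polynomial for three or more. Its exponent lies between $d-O(\log^2d)$ and $d$. We have not determined the exact exponent for any $d\ge3$, nor whether its gap from $d$ stays bounded. It would also be useful to know the price when the number of copies is limited.

## A Proofs and Derivations

Every random set below depends semialgebraically on its real parameters. Hence item 1 of Definition 4 makes all the integrands involving $F$ measurable.

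### A.1 From Valuations to Convex Hulls

***Proof of Lemma 1.*** Let $\delta:=2d\omega$ and $c:=\varepsilon/(10d^{3/2})$, and take $\omega$ small enough that $\delta\le c$. For nonempty $S\subseteq Q$, define
$$[S]:=\{\mathbf g\in\delta\mathbb Z^d:\ \|\mathbf g-c\mathbf s\|_\infty\le\delta\text{ for some }\mathbf s\in S\}.$$
This finite set contains all vertices of every grid cell that meets $cS$, so it is a dataset. Since $[S\cup T]=[S]\cup[T]$ and $\nu$ is admissible, $S\mapsto\log\nu([S])$ satisfies items 1 and 2 of Definition 4.

Let $\mathbf B$ consist of $d$ rows of $[S]$ with largest absolute determinant. By Cramer's rule, each row of $[S]$ equals $\mathbf z\mathbf B$ for some $\|\mathbf z\|_\infty\le1$. Each $\delta\mathbf e_i$ is a difference of two such rows, so the entries of $\delta\mathbf B^{-1}$ lie in $[-2,2]$. Thus the singular values of $\mathbf B$ are at least $\delta/(2d)=\omega$. Its entries lie in $[-5c,5c]$, so its singular values are at most $5cd$.

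It follows that $\mathbf B$ is a source. So is the matrix $\mathbf X$ formed from $(\sqrt d/\varepsilon)\mathbf B$ and one zero row. Each row $\mathbf z\mathbf B$ of $[S]$ is a noisy copy of that zero row, because $\|\varepsilon\mathbf z/\sqrt d\|_2\le\varepsilon$. Let $a>0$ be the infimum of $\nu/\mathrm{Vol}$ over sources. By monotonicity,
$$a|\det\mathbf B|\le\nu([S])\le\nu(\mathbf X+[S])\le\Gamma_\nu\,\nu(\mathbf X)\le\Gamma_\nu D_\nu\,a\,(\sqrt d/\varepsilon)^d|\det\mathbf B|.$$

It remains to compare $|\det\mathbf B|$ with $|K(S)|$. The body $K':=\mathrm{conv}([S]\cup-[S])$ has measure between $(2^d/d!)|\det\mathbf B|$ and $2^d|\det\mathbf B|$. It contains $\pm cS$ and all $\pm\delta\mathbf e_i/2$, and hence also $[-\omega,\omega]^d$. Therefore $cK(S)\subseteq K'\subseteq(c+2d)K(S)$, and $V(S)=\log|\det\mathbf B|+O(1)$. Adding a suitable constant to $\log\nu([S])$ gives item 3. $\square$

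### A.2 Diminishing Returns Entail a Polynomial Price

Let $F$ be an $E$-approximation. Since $\kappa_d\le d$, we may assume $E\le d\Lambda$. Then $|F|=O(\Lambda)$.

**Lemma 2 (Random Deletion).** *Let $\emptyset\ne C\subseteq A\subseteq Q$. Let $R$ be a random subset of $A\setminus C$ that takes finitely many values and contains each point with probability at most $p$. Then*
$$\mathbb E[F(A)-F(A\setminus R)]\le p\,[F(A)-F(C)].$$

***Proof of Lemma 2.*** Partition $A\setminus C$ into the atoms $A_1,\dots,A_m$ generated by the possible values of $R$. Put $a_i:=F(A_i\mid C\cup A_1\cup\dots\cup A_{i-1})\ge0$, so that $\sum_ia_i=F(A)-F(C)$. Adding the undeleted atoms in order and using diminishing returns gives
$$F(A\setminus R)-F(C)\ge\sum_{i:\,A_i\cap R=\emptyset}a_i .$$
The right side has expectation at least $(1-p)\sum_ia_i$. $\square$

**Random slabs.** Write $d=1+h+q$ with $h,q\ge1$. For an axis-parallel box $T\subseteq[-1,1]^h$, an affine map $\theta:\mathbb R^h\to\mathbb R^q$, and $r\in\{1,\dots,q\}$, define
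$$S_r(T,\theta,w):=\{(1,\ x,\ \theta(x)+s\,\mathbf e_r):\ x\in T,\ 0\le s\le w\}.$$
We call $s$ the *height above $\theta$*. From now on, the coefficients of $\theta$, including its constant terms, are independent and uniform on $[-1/d,1/d]$.

If all sides of $T$ have length at least $\omega$ and $\omega/2\le w\le1$, then
$$V(S_r(T,\theta,w))=\log\big(|T|\,w\,\omega^{q-1}\big)+O(1).\tag{2}$$
To see this, let $x_T$ be the center of $T$ and apply the linear *straightening map* that sends $(1,x,y)$ to $(1,x-x_T,y-\theta(x))$. It has determinant one, and both it and its inverse have norm $O(1)$. The image of the convex hull lies between two constant multiples of a centered box. The sides of this box are $1$, the sides of $T$, $w$, and $q-1$ copies of $\omega$.

Set $\mu:=69/64$ and $p_k:=\min\{1/2,e^{-k/32}\}$. We will use the numerical bounds
$$\log(9/8)\le\tfrac85\log\mu,\qquad 16\le\mu^{40}.\tag{3}$$

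**Lemma 3 (Raising a Random Corner).** *Let $I$ be a set of $k$ coordinates in which the sides of $T$ have length at least $\ell$, and let $0<w\le1$. Draw $\sigma\in\{\pm1\}^I$ uniformly and independently of $\theta$. Let $T_\sigma\subseteq T$ keep, for each $i\in I$, the outermost sixteenth of side $i$ in direction $\sigma_i$. With $G(w):=\mathbb E_\theta F(S_r(T,\theta,w))$,*
$$\mathbb E_{\theta,\sigma}F\big(S_r(T_\sigma,\theta,\mu w)\mid S_r(T,\theta,w)\big)\le p_k\big[G(\tfrac{27}{32}w)-G(\tfrac34w)\big]+O(\Lambda w/\ell).$$

***Proof of Lemma 3.*** For $i\in I$, let $\xi_i(x)$ be the increasing affine rescaling of $x_i$ that ranges over $[-1,1]$ on $T$. Put
$$\psi(x):=\frac1k\sum_{i\in I}\sigma_i\xi_i(x),\qquad \theta':=\theta+\frac w8(1+\psi)\,\mathbf e_r .$$
Let $A:=S_r(T,\theta,w)$ and $A':=S_r(T,\theta',\frac{27}{32}w)$. Both lie in $Q$. Over a point $x$, the heights of $A'$ above $\theta$ form the interval
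$$\Big[\tfrac w8(1+\psi(x)),\ \ w+\tfrac w8\big(\psi(x)-\tfrac14\big)\Big].$$
Its lower end lies in $[0,w/4]$. On $T_\sigma$ we have $\psi\ge7/8$, so its upper end is at least $\mu w$. Hence $S_r(T_\sigma,\theta,\mu w)\subseteq A\cup A'$.

For an affine map $\eta$, let $R_\sigma(\eta)$ be the set of points of $S_r(T,\eta,\frac{27}{32}w)$ whose height above $\eta$ exceeds $w-\frac w8(1+\psi(x))$. Define
$$\rho_\sigma(\eta):=F\big(S_r(T,\eta,\tfrac{27}{32}w)\big)-F\big(S_r(T,\eta,\tfrac{27}{32}w)\setminus R_\sigma(\eta)\big).$$
Then $A'\setminus A=R_\sigma(\theta')$. Monotonicity and diminishing returns give
$$F\big(S_r(T_\sigma,\theta,\mu w)\mid A\big)\le F(A'\mid A)\le F(A'\mid A\cap A')=\rho_\sigma(\theta').$$

For fixed $\sigma$, the coefficients of $\theta'$ are those of $\theta$ shifted by deterministic amounts of size $O(w/\ell)$. Their laws are therefore within $O(w/\ell)$ in total variation. Since $|F|=O(\Lambda)$,
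$$\mathbb E\rho_\sigma(\theta')\le\mathbb E\rho_\sigma(\theta)+O(\Lambda w/\ell).$$

Now fix $\theta$. The set $R_\sigma(\theta)$ is disjoint from $C:=S_r(T,\theta,\frac34w)$. It contains a point over $x$ only if $\psi(x)>1/4$. This event has probability at most $1/2$ by symmetry, and at most $e^{-k/32}$ by Hoeffding's inequality. Apply Lemma 2 and average over $\theta$. $\square$

**Lemma 4 (Growing Spikes).** *Let $J=a\Lambda$ for a constant $a>0$. Let $I_0,\dots,I_{L-1}$ be $k$-subsets of $\{1,\dots,h\}$, any two of which are equal or disjoint. Define*
$$H:=L\log\mu,\qquad W_j:=\mu^j\omega e^J,\qquad \ell_j:=16^{-\#\{i<j:\,I_i=I_j\}}.$$
*Suppose that $W_L\le1$ and that, for a constant $b>0$, $W_j/\ell_j\le\omega^b$ for all $j<L$. Then*
$$E\ge qH\Big[1-\tfrac85p_k\big(1+E/J\big)\Big]-O(1).$$

***Proof of Lemma 4.*** Draw $\theta$, a uniform $u\in[0,J]$, and uniform $\sigma_j\in\{\pm1\}^{I_j}$, all independently. Put
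$$w_j:=\mu^j\omega e^u\in[\omega,W_j],\qquad T_0:=[-1,1]^h,\qquad T_{j+1}:=(T_j)_{\sigma_j}.$$
The sides of $T_j$ indexed by $I_j$ have length $2\ell_j$. Since $\ell_j\ge\omega^{1-b}$, all sides of all these boxes have length at least $\omega$ when $\omega$ is small. Define
$$A_{r,j}:=S_r(T_j,\theta,w_j),\qquad Y:=\bigcup_{r=1}^qA_{r,0},\qquad Y':=\bigcup_{r=1}^q\bigcup_{j=0}^LA_{r,j}.$$

Apply the straightening map for $T_0$. The image of $K(Y)$ lies in a box with $1+h$ sides of length $O(1)$ and $q$ sides of length $O(w_0)$. The image of $K(Y')$ contains the first $1+h$ coordinate vectors, $w_L/2$ times each of the other $q$, and their negatives. Thus $V(Y')-V(Y)\ge qH-O(1)$, which gives
$$F(Y')-F(Y)\ge qH-E-O(1).\tag{4}$$
On the other hand, adding the slabs in order of $j$ and using diminishing returns gives
$$F(Y')-F(Y)\le\sum_{r=1}^q\sum_{j=0}^{L-1}F(A_{r,j+1}\mid A_{r,j}).\tag{5}$$

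Fix $r$ and $j$, and condition on $T_j$, which is independent of $(\theta,u,\sigma_j)$. Let
$$g(s):=\mathbb E_\theta F\big(S_r(T_j,\theta,\tfrac34\mu^j\omega e^s)\big),\qquad \alpha:=\log(9/8).$$
Given also $u$, Lemma 3 bounds the expected $(r,j)$ term of (5) by $p_k[g(u+\alpha)-g(u)]+O(\Lambda\omega^b)$. By (2) and item 3 of Definition 4, $g(s+J)-g(s)\le J+E+O(1)$ for $s\in[0,\alpha]$. Therefore
$$\frac1J\int_0^J[g(u+\alpha)-g(u)]\,du=\frac1J\int_0^\alpha[g(s+J)-g(s)]\,ds\le\alpha\Big(1+\frac EJ\Big)+O(1/J).$$

Since $W_L\le1$, we have $L=O(\Lambda)$, so the error terms sum to $O(1)$. By (3), the expectation of the right side of (5) is at most $\frac85p_k\,qH(1+E/J)+O(1)$. Comparing with (4) proves the lemma. $\square$

***Proof of Proposition 2.*** We apply Lemma 4 with two choices of parameters.

*The exponent $1/1000$.* Take $h=k=1$, $q=d-2\ge1$, $J=\Lambda/2$, and $L=\lfloor\Lambda/(100\log\mu)\rfloor$. Then $W_L\le\omega^{0.49}$. By (3),
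$$W_j/\ell_j\le\omega^{1/2}\mu^{41L}\le\omega^{0.09}.$$
If $E\ge J/8$, we are done. Otherwise, since $p_1=1/2$, the bracket in Lemma 4 is at least $1-\frac45\cdot\frac98=\frac1{10}$. Hence $E\ge\Lambda/1000-O(1)$.

*The exponent $d-h_d-4$.* We may assume that $d>h_d+4$. Take
$$k=\lceil32\log(4d^3)\rceil,\qquad m=1+\lfloor101\log d\rfloor,\qquad h=km=h_d,\qquad J=\Lambda/d.$$
Split the $h$ coordinates into $m$ blocks of size $k$, numbered $0,\dots,m-1$. Put $U_j:=\log(1/W_j)=\Lambda-J-j\log\mu$, and let $L$ be the largest integer with $U_L\ge J$. Then $W_L\le1$ and $\Lambda-2J-O(1)\le H\le\Lambda$.

For $j<L$, let $I_j$ be the block numbered $\lfloor\log(U_j/J)/\log1.01\rfloor$. This block exists because $J\le U_j\le dJ$ and $\log1.01\ge1/101$. If $i<j$ and $I_i=I_j$, then $(j-i)\log\mu=U_i-U_j\le U_j/100$. Thus the block $I_j$ has been used at most $U_j/(100\log\mu)$ times before step $j$. By (3), $\ell_j\ge e^{-0.4U_j}$, and so
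$$W_j/\ell_j\le e^{-0.6U_j}\le\omega^{0.6/d}.$$

Lemma 4 now applies. We have $p_k\le1/(4d^3)$, $1+E/J\le2d^2$, and $qH\le d\Lambda$. Therefore
$$E\ge qH-\tfrac45\Lambda-O(1)\ge(q-3)\Lambda-O(1).$$
Since $q=d-h_d-1$, this is the claimed bound. $\square$

### A.3 Robustifying Volume in the Plane

***Proof of Proposition 3.*** Zero rows do not affect DV, so we ignore them. For fixed $\zeta$, write $\tau=\tau_\zeta$ and $\Pi(\mathbf x,\mathbf y):=\|\mathbf x\|\|\mathbf y\|\tau(\mathbf x,\mathbf y)$. Let $M(\mathbf X)$ be the maximum of $\Pi$ over pairs of rows of $\mathbf X$.

*Admissibility.* The partitions are nested, so $\tau(\mathbf x,\mathbf y)\le\max\{\tau(\mathbf x,\mathbf a),\tau(\mathbf a,\mathbf y)\}$. We claim that
$$\Pi(\mathbf x,\mathbf y)\Pi(\mathbf a,\mathbf b)\le\max\{\Pi(\mathbf x,\mathbf a)\Pi(\mathbf y,\mathbf b),\ \Pi(\mathbf x,\mathbf b)\Pi(\mathbf y,\mathbf a)\}.\tag{6}$$
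The norms cancel. By symmetry, assume that $\tau(\mathbf x,\mathbf a)$ is the smallest of the four values of $\tau$ on the right. Then $\tau(\mathbf x,\mathbf y)\le\tau(\mathbf y,\mathbf a)$ and $\tau(\mathbf a,\mathbf b)\le\tau(\mathbf x,\mathbf b)$, which proves (6).

The function $M$ is monotone. Let $\mathbf X\subseteq\mathbf X'$, and suppose that $M(\mathbf X'+\mathbf x)>M(\mathbf X')$. Then $M(\mathbf X'+\mathbf x)=\Pi(\mathbf x,\mathbf y)$ for a row $\mathbf y$ of $\mathbf X'$. Applying (6) to a pair $\mathbf a,\mathbf b$ attaining $M(\mathbf X)$ gives
$$M(\mathbf X'+\mathbf x)\,M(\mathbf X)\le M(\mathbf X+\mathbf x)\,M(\mathbf X').$$
If instead $M(\mathbf X'+\mathbf x)=M(\mathbf X')$, the same inequality follows from monotonicity. Taking logarithms and expectations, which are finite by the next step, proves admissibility.

*Comparison with $\Delta$.* Let $\phi(\mathbf x,\mathbf y)\in[0,\pi/2]$ be the distance between the directions of $\mathbf x$ and $\mathbf y$. Since $\tau\ge\phi\ge\sin\phi$, we have $M\ge\Delta$.

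Let $\mathbf x_0$ be a longest row of $\mathbf X$. The ultrametric inequality gives $M(\mathbf X)=\max_{\mathbf y}\Pi(\mathbf x_0,\mathbf y)$. For $r>0$, define
$$Z_r:=r^{-1}\max\{\tau(\mathbf x_0,\mathbf y):\ \mathbf y\in\mathbf X,\ \phi(\mathbf x_0,\mathbf y)\le r\}.$$
Then $\Pr(Z_r>\lambda)\le4/\lambda$ for every $\lambda>0$. Indeed, the event is impossible if $\lambda r\ge\pi$. Otherwise, consider the partition whose arc length $\ell$ lies in $(\lambda r/2,\lambda r]$. The event requires one of its endpoints to lie within $r$ of the direction of $\mathbf x_0$, which has probability at most $2r/\ell$.

Let $r_i:=2^i\Delta(\mathbf X)/\|\mathbf x_0\|^2$. Assign each row $\mathbf y$ the least $i\ge0$ with $\phi(\mathbf x_0,\mathbf y)\le r_i$. If $i=0$, then $\|\mathbf x_0\|\|\mathbf y\|r_i\le\Delta(\mathbf X)$. If $i\ge1$, then $r_i<2\phi(\mathbf x_0,\mathbf y)\le\pi\sin\phi(\mathbf x_0,\mathbf y)$. In both cases, $\Pi(\mathbf x_0,\mathbf y)\le\pi\Delta(\mathbf X)Z_{r_i}$.

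Let $m$ be the number of distinct indices assigned. It does not depend on $\zeta$. It is at most the number of rows, and at most $3+\log_2(1/r_0)$. A union bound over these indices gives
$$\mathbb E\log\max_iZ_{r_i}\le\int_0^\infty\min\{1,4me^{-s}\}\,ds=\log(4m)+1.$$
Consequently,
$$\Delta(\mathbf X)\le\mathrm{DV}(\mathbf X)\le4\pi e\,m\,\Delta(\mathbf X).\tag{7}$$

For a source, $m\le3$. So (1) and (7) give $D_{\rm DV}\le12\sqrt3\,\pi e<200$. In a noisy replication of a source, all rows have norm at most $2$ and $\Delta\ge\omega^2/\sqrt3$. Hence $m=O(\Lambda)$, and (1) and (7) give $\Gamma_{\rm DV}=O(\Lambda)$. $\square$

***Proof of Proposition 4.*** We may assume $E\le\log\Lambda$, so that $|F|=O(\Lambda)$. Draw $\theta$ uniformly from $[-1,1]$. For integers $i\ge0$, define
$$T_\theta^i(a,w):=\Big\{(x,\theta x+s):\ 0\le x\le a,\ |s|\le w\Big(1+\frac{(i-2)x}{4a}\Big)\Big\},\qquad Z_\theta:=\{(x,\theta x):0\le x\le1\}.$$
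We will only use $a\in[\omega^{0.3},\omega^{0.2}]$, $w\in[\omega^{0.8},\omega^{0.7}]$, and $i=O(\Lambda)$. All sets below therefore lie in $Q$, and $w/a\le\omega^{0.4}$. Put
$$f_i(a,w):=\mathbb E F(T^i_\theta(a,w)),\qquad f_i^+(a,w):=\mathbb E F(T^i_\theta(a,w)\cup Z_\theta),$$
$$u(a,w):=f_0(a,w)-\log(aw),\qquad v(a,w):=f_0^+(a,w)-\log w.$$

Straightening as in (2) shows that $V(T_\theta^i)=\log(aw(i+2))+O(1)$ and $V(T_\theta^i\cup Z_\theta)=\log(w(i+2))+O(1)$. So there is a constant $C\ge0$ such that $-C\le u,v\le E+C$ and, for $N\ge1$,
$$f_N-f_0\ge\log N-C-u,\qquad f_N^+-f_0^+\ge\log N-C-v.\tag{8}$$

*Step 1: a small enlargement has a definite gain.* Diminishing returns give $f_N-f_0\ge f_N^+-f_0^+$. Choose $N:=\lceil\exp(\min\{u,v\}+C+1)\rceil=O(\Lambda)$. Then (8) gives $f_N-f_0\ge1$.

For $i\ge1$, the two trapezoids $T^i_{\theta\pm w/(4a)}$ have union $T_\theta^{i+1}$ and intersection $T_\theta^{i-1}$. Their slopes have laws within $O(w/a)$ of the law of $\theta$ in total variation. By diminishing returns,
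$$f_{i+1}-f_i\le f_i-f_{i-1}+O(\Lambda\omega^{0.4}).$$
Summing these inequalities yields
$$f_1-f_0\ge\frac1N-O(N\Lambda\omega^{0.4})\ge\frac1{2N}.\tag{9}$$

*Step 2: comparison with neighboring scales.* The set $T^1_\theta(a,w)$ lies in both $T^0_\theta(2a,w)$ and $T^0_\theta(a,2w)$. We use monotonicity for the first inclusion, and diminishing returns for adding $Z_\theta$ for the second. This gives
$$f_0^+(2a,w)\ge f_1^+(a,w)\ge f_1(a,w)+f_0^+(a,2w)-f_0(a,2w).$$
Substituting (9) and the definitions of $u$ and $v$, we obtain
$$\frac1{2N}\le v(2a,w)-v(a,2w)+u(a,2w)-u(a,w).\tag{10}$$

*Step 3: summation over scales.* Let $n:=\lfloor\Lambda/20\rfloor$. Identify $z\in\{-n,\dots,n\}^2$ with $(a,w)=(2^{z_1}\omega^{1/4},2^{z_2}\omega^{3/4})$, which lies in the permitted range. Define
$$\bar u:=E+C-u,\qquad \bar v:=E+C-v,\qquad t:=\max\{\bar u,\bar v\},\qquad \beta:=\tfrac14e^{-E-2C-1}.$$
Then $0\le\bar u,\bar v\le t\le E+2C\le1/\beta$ and $1/(2N)\ge\beta e^t$. For $\|z\|_\infty<n$, (10) becomes
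$$\beta e^{t(z)}\le\bar v(z+\mathbf e_2)-\bar v(z+\mathbf e_1)+\bar u(z)-\bar u(z+\mathbf e_2).$$

Multiply by $\chi(z)^2$, where $\chi(z):=\max\{n-\|z\|_\infty,0\}$, and sum over $z$. On the right, the coefficient of $\bar v(z)$ is $\chi(z-\mathbf e_2)^2-\chi(z-\mathbf e_1)^2$, and that of $\bar u(z)$ is $\chi(z)^2-\chi(z-\mathbf e_2)^2$. Each is at most $2\chi(z)+2$. Using $e^t\ge1+t^2/2$, with sums over $\{-n,\dots,n\}^2$, we get
$$\beta\sum\chi^2\Big(1+\frac{t^2}2\Big)\le4\sum t(\chi+1)\le\sum\Big(\frac{\beta\chi^2t^2}2+\frac8\beta+\frac4\beta\Big).$$
Hence $\beta^2\sum\chi^2\le12(2n+1)^2$. Since $\sum\chi^2=\Omega(n^4)$, it follows that $\beta=O(1/n)$. This means $E\ge\log\Lambda-O(1)$.

Lemma 1 now gives $P_2(\omega)=\Omega(\Lambda)$, and Proposition 3 gives the matching upper bound. $\square$
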